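# Exact minimax risk for a small non-parametric change within a linear model, and the error laws for which least squares is efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations follow a linear model with i.i.d. errors up to an unknown time, after which an arbitrary sequence of mean square at least $C$ is added to them. An initial segment, long enough to predict the regression function, is known to be free of change. For every error law $F$ with a finite fourth moment, with or without a density, we find the limit as $C\to0$ of the minimax risk for estimating the change point. It depends on $F$ through one number $V(F)$, whose inverse is the smallest Fisher information produced by adding a Lévy process of unit variance to the errors. When $V(F)>0$, the error has the exact scale $V(F)/C^2$, and estimators that use $C$ but not $F$ come arbitrarily close to the minimax risk. The same number gives the exact minimax power for detecting a signal of given Euclidean norm. We also characterize the laws for which the residual sum of squares is efficient. They include the Gaussian law, the logistic law and every Student law with more than four degrees of freedom.

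*Keywords:* Change detection; Linear model; Minimax efficiency; Lévy process

## 1 Introduction

Let $(Y_i,Z_i)_{1\le i\le N}$ be observed, with $Y_i\in\mathbb R$ and $Z_i\in\mathbb R^p$. Up to an unknown time $n$ we have $Y_i=Z_i'\theta+\varepsilon_i$, where the errors are centered and i.i.d. with law $F$. After $n$, an unknown sequence $\delta_1,\delta_2,\dots$ is added, about which we only know that $\delta_1^2+\dots+\delta_k^2\ge Ck$. We ask how accurately $n$ can be estimated for a given $F$, and which function of the residuals should be used.

When the second regime is another linear model, the problem is well understood: see Chow (1960) and Bai and Perron (1998), and Verzelen *et al.* (2023) for optimal rates with piecewise constant means. A small parametric change is governed by the Fisher information of $F$ for location. Least squares reaches this information only when $F$ is Gaussian.

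Among non-parametric results, Ritov (1990) studies efficient estimation when the data are i.i.d. on each side of the change. Kley *et al.* (2024) allow an irregular signal after the change and obtain the rate $\mathcal O_{\mathbb P}(1)$, provided this signal stays above the initial mean by a fixed gap. The present framework, which puts no condition on signs, is due to Bardet (2025), who uses a penalized residual sum of squares under Gaussian errors. Bardet and Maksaei (2026) modify the penalty and give a logarithmic rate for sub-exponential errors. These two papers contain upper bounds only. They leave open what the best accuracy is, and whether squared residuals remain appropriate once the errors are not Gaussian.

We answer both questions for small $C$. The answer involves
$$V(F)=\inf\Big\{\mathbb E[\psi^2(\varepsilon_1)]\ :\ \mathbb E[\psi(\varepsilon_1)]=0,\quad \mathbb E[\psi(\varepsilon_1+x)]\ge x^2\ \text{ for all }x\in\mathbb R\Big\},$$
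where $\psi$ is smooth. Least squares corresponds to $\psi(y)=y^2-\sigma^2$. We assume a finite fourth moment and a known initial segment without change, subject to a leverage condition. We then prove three results.

Firstly, if $V(F)>0$, the minimax probability of an error larger than $xV(F)/C^2$ converges to a number $R(x)$ that does not depend on $F$. It is the minimax risk of a Brownian problem, and we determine it explicitly within a factor 4. Not knowing $F$ costs nothing. Secondly, the minimax power of level $\alpha$ against all signals $\delta\in\mathbb R^k$ with $\sum\delta_i^2\ge x\sqrt k$ converges to $\Phi(x/\sqrt{V(F)}-z_\alpha)$. Thirdly, the least favourable departures are increments of a Lévy process. It follows that least squares is efficient exactly when the characteristic function $\phi$ of $F$ satisfies $-\phi''-\sigma^2\phi=\Lambda\phi$ for some Lévy exponent $\Lambda$. In contrast with the parametric case, this holds for logistic and Student errors. For uniform errors, on the other hand, least squares has efficiency zero.

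For Gaussian errors the testing result is classical: see Ermakov (1990) and Ingster and Suslina (2003), where sharp constants come from extremal problems. Marteau and Sapatinas (2016) obtain rates under moment conditions on the noise. For small random signals, the locally optimal statistic is known to be $f''/f$, where $f$ is the error density (Poor and Thomas, 1978). This corresponds to restricting our Lévy process to be Brownian. The duality between additive statistics and least favourable mixtures goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The closest form is that of Polyanskiy and Wu (2019), which gives minimax risks up to constant factors. Here the dual solution generates a convolution semigroup, and this is what yields exact constants without any regularity of $F$.

Section 2 gives the assumptions and the estimator, Section 3 the results, and Section 4 the proofs.

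## 2 Framework and assumptions

The integer $p$ and the law $F$ are fixed. The design $(Z_i)$ is deterministic and may depend on $N$. Limits are taken as $N\to\infty$. Our notation is as follows:

- $Z(t)$ is the matrix with rows $Z_1',\dots,Z_t'$;
- $\varepsilon$ has law $F$ and characteristic function $\phi$, and $\|g\|^2:=\mathbb E[g^2(\varepsilon)]$;
- $\Phi$ is the standard normal distribution function, $\bar\Phi:=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$;
- $\mathcal S$ is the space of $C^2$ functions $\psi:\mathbb R\to\mathbb R$ such that $\psi''$ is bounded and Lipschitz;
- for $K\ge4$, $\mathcal S_K$ is the set of $\psi\in\mathcal S$ such that $\psi''$ is bounded by $K$, is $K$-Lipschitz and equals $4$ outside $[-K,K]$.

**Assumption A:** *The $\varepsilon_i$ are i.i.d. with law $F$, centered, with variance $\sigma^2>0$ and $\mathbb E[\varepsilon^4]<\infty$. For unknown $\theta\in\mathbb R^p$, $n\le N$ and real numbers $(\delta_k)$,*
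$$Y_i=Z_i'\theta+d_i+\varepsilon_i,\qquad\text{where } d_i=0\text{ for }i\le n\text{ and }d_{n+k}=\delta_k. \tag{2.1}$$

**Assumption B:** *For given sequences $C=C_N\to0$, $C>0$, and $1\le k_0=o(C^{-2})$,*
$$\Delta_k:=\sum_{i=1}^k\delta_i^2\ge Ck\qquad\text{for }k_0\le k\le N-n.$$

**Assumption C:** *There is a known $m=m_N\le N/2$ such that $n\ge m$, $Z(m)$ has rank $p$, and*
$$\gamma_N:=m^{-1/2}+\max_{i\le N}Z_i'\big(Z'(m)Z(m)\big)^{-1}Z_i=o(C).$$

We write $\mathcal P_N$ for the set of all $(\theta,n,\delta)$ allowed by these assumptions. A random $\delta$ independent of the errors is handled by conditioning, so an increase in volatility is covered as well as a change of trend. No bound on the individual $\delta_k$ is required. For a polynomial trend and $m$ proportional to $N$, the condition on $\gamma_N$ reduces to $NC^2\to\infty$.

For a law $G$ with finite fourth moment, let
$$\mathcal A(G):=\Big\{\psi\in\mathcal S:\ \int\psi\,dG=0,\quad\int\psi(y+x)\,G(dy)\ge x^2\ \text{ for all }x\Big\},$$
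and set
$$V=V(F):=\inf_{\psi\in\mathcal A(F)}\|\psi\|^2. \tag{2.2}$$
Since $y^2-\sigma^2\in\mathcal A(F)$, we have $V\le V_0:=\operatorname{Var}(\varepsilon^2)$. The set $\mathcal A(F)$ is convex, so its closure in $L^2(F)$ has a unique element $\psi^*$ of minimal norm. It satisfies $\mathbb E[\psi^*(\varepsilon)]=0$ and $\|\psi^*\|^2=V$.

We now define the estimator. Let $\hat\theta$ be the least squares estimator computed from the first $m$ observations. Let $e_i:=Y_i-Z_i'\hat\theta$, and let $\hat F$ be the empirical law of $e_1,\dots,e_m$. With $K:=4+|\log(C+\gamma_N/C)|$, put
$$\hat\psi\in\operatorname*{arg\,min}_{\psi\in\mathcal A(\hat F)\cap\mathcal S_K}\int\psi^2\,d\hat F,\qquad\hat V:=\int\hat\psi^2\,d\hat F. \tag{2.3}$$
This is a convex program. Its feasible set contains a quadratic polynomial and is compact for locally uniform convergence, so a measurable minimizer exists. The criterion is
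$$\widehat{Cr}(t):=\sum_{i=m+1}^t\Big(\hat\psi(e_i)-\frac C2\Big),\qquad m\le t\le N.$$
For $r>0$, define
$$\hat n_r:=\max\Big\{t:\ \widehat{Cr}(t)<\widehat{Cr}(j)\ \text{ for all }m\le j\le t-\frac{2r}{C^2}\Big\}-\frac r{C^2}. \tag{2.4}$$

**Remark 1.** *The estimator uses $C$, which is the weakest mean energy one wishes to resolve. Suppose, as in Bardet and Maksaei (2026), that the energy condition holds with a fixed unknown constant from an almost surely finite index onwards. Then Assumption B holds with probability tending to one for any $C\to0$, with $k_0=\lceil1/C\rceil$. Under Assumption C, Theorem 3.1 gives $\hat n_r-n=\mathcal O_{\mathbb P}(C^{-2})$, where $C^{-2}$ may diverge as slowly as desired.*

## 3 Minimax risk and efficiency of the estimators

We first describe the limit problem. Let $\mathcal D$ be the set of continuous non-decreasing functions $D$ with finitely many linear pieces, such that $D=0$ on $(-\infty,0]$ and $D(u)\ge u$. With $W$ a standard Brownian motion, one observes
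$$X(u)=W(u)+D(u-\nu),\qquad 0\le u\le T, \tag{3.1}$$
where $\nu\in[0,T]$ and $D\in\mathcal D$ are unknown. Put
$$R_T(x):=\inf_{\hat\nu}\sup_{\nu,D}\mathbb P(|\hat\nu-\nu|>x),\qquad R(x):=\sup_{T>0}R_T(x).$$
Here and below, estimators and tests may be randomized.

**Theorem 3.1.** *Suppose that Assumptions A, B and C hold, and let $x>0$.*

*1. If $V>0$, then*
$$\inf_{\tilde n}\ \sup_{\mathcal P_N}\ \mathbb P\Big(|\tilde n-n|>\frac{xV}{C^2}\Big)\longrightarrow R(x), \tag{3.2}$$
*where $\tilde n$ may depend on $F$. Moreover, for each $a>0$ there are estimators, not depending on $F$, whose maximal risk in (3.2) has upper limit at most $R(x)+a$ for every $F$ with $V>0$.*

*2. For every $r>0$, the estimator (2.4) satisfies*
$$\limsup_{N\to\infty}\ \sup_{\mathcal P_N}\ \mathbb P\Big(|\hat n_r-n|>\frac r{C^2}\Big)\le4\,\bar\Phi\Big(\sqrt{\frac r{2V}}\Big),$$
*where the right-hand side is $0$ if $V=0$.*

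*3. We have $\bar\Phi(\sqrt{x/2})\le R(x)\le4\,\bar\Phi(\sqrt{x/2})$.*

Thus, when $V>0$, the smallest radius that can be guaranteed with probability $1-\alpha$ is equivalent to $4V\log(1/\alpha)/C^2$, as $N\to\infty$ and then $\alpha\to0$. The explicit estimator (2.4) attains this constant. The estimators of part 1 refine it by a nearly minimax rule for (3.1), which we do not have in closed form. When $V=0$, the theorem says that the minimax error is $o(C^{-2})$, and it does not give its order.

The next result concerns a change in the last $k$ observations, the setting of Chow's predictive test.

**Theorem 3.2.** *Let $k=k_N\to\infty$, and suppose that Assumptions A and C hold with $n=N-k$ and $C=k^{-1/2}$. For $x>0$ and $\alpha\in(0,1)$, consider testing $\Delta_k=0$ against $\Delta_k\ge x\sqrt k$.*

*If $V>0$, every sequence of tests of asymptotic level at most $\alpha$, even one using $\theta$ and $F$, has asymptotic minimal power at most*
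$$\Phi\big(x/\sqrt V-z_\alpha\big).$$
*The test that rejects when $\sum_{i>N-k}\hat\psi(e_i)>z_\alpha(k\hat V)^{1/2}$ has asymptotic level $\alpha$ and attains this bound. If $V=0$, both error probabilities tend to zero uniformly when the threshold is $x\sqrt k/2$.*

When $\theta$ and $F$ are known, the first $N-k$ observations can be simulated. Theorem 3.2 therefore also gives the exact minimax power for detecting a signal of given Euclidean norm in the sequence model $Y_i=\delta_i+\varepsilon_i$, $1\le i\le k$.

We now identify the least favourable departures. Let $\xi=(\xi_t)_{t\ge0}$ be a Lévy process independent of $\varepsilon$, with exponent $\Psi$, so that $\mathbb E[e^{iu\xi_t}]=e^{t\Psi(u)}$. Let $F_t$ be the law of $\varepsilon+\xi_t$. We say that $(F_t)$ has *score* $s\in L^2(F)$ if
$$\int\Big(\sqrt{dF_t}-\sqrt{dF}-\frac t2\,s\sqrt{dF}\Big)^2=o(t^2)\qquad\text{as }t\downarrow0.$$
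The Fisher information is then $I(F,\xi):=\|s\|^2$. We set $I(F,\xi):=\infty$ if there is no score.

**Theorem 3.3.** *For every $F$ as in Assumption A,*
$$\frac1{V(F)}=\min\big\{I(F,\xi):\ \xi\text{ a Lévy process with }\operatorname{Var}(\xi_1)=1\big\}.$$
*If $V>0$, the score of a minimizer is $\psi^*/V$.*

By the *least squares procedures* we mean those obtained by replacing $\hat\psi$ with $y^2-\frac1m\sum_{i\le m}e_i^2$.

**Corollary 1.** *In the setting of Theorem 3.2, suppose that $V_0>0$. The least squares test has asymptotic minimal power $\Phi(x/\sqrt{V_0}-z_\alpha)$, and the following are equivalent:*

*(a) this test is asymptotically minimax;*

*(b) $V=V_0$;*

*(c) $-\phi''-\sigma^2\phi=\Lambda\phi$ for the exponent $\Lambda$ of some Lévy process.*

*When they hold, the least squares procedures also attain the bounds of Theorem 3.1 under its assumptions. Furthermore:*

1. *These conditions hold for the Gaussian, logistic and hyperbolic secant laws, and for every Student law with more than four degrees of freedom.*
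2. *They fail for the Laplace law.*
3. *If $F$ has density proportional to $(1-y^2)^a$ on $(-1,1)$, then $V=0$ for $0\le a\le3$, and*
$$V=\frac{4(a-1)(a-2)(a-3)}{a(4a^2-1)(2a^2-3a+3)}\qquad\text{for }a>3.$$

For instance, $V/V_0\approx0.33$ when $a=4$. For the non-Gaussian laws of item 1, the proof shows that the least favourable process is compound Poisson. The hardest departure then consists of rare shifts of ordinary size, whereas for Gaussian errors it consists of many small shifts.

## 4 Proofs

We use three classical results.

**(HR)** (Hájek and Rényi, 1955.) Let $\rho_1,\rho_2,\dots$ be independent and centered, let $0=b_0\le b_1\le\dots$, and suppose that $\operatorname{Var}(\rho_k)\le c(b_k-b_{k-1})$. If $b_l>0$, then
$$\mathbb P\Big(\sup_{k\ge l}\frac{|\rho_1+\dots+\rho_k|}{b_k}> a\Big)\le\frac{2c}{a^2b_l}.$$

**(LAN)** (Le Cam's expansion; the proof of Theorem 7.2 of van der Vaart, 1998, applies.) Suppose that $(F_t)$ has score $s$. For $\mathcal O(C^{-2})$ numbers $t_i\ge0$ with $\max t_i=\mathcal O(C)$,
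$$\sum_i\log\frac{dF_{t_i}}{dF}(\varepsilon_i)=\sum_it_is(\varepsilon_i)-\frac{\|s\|^2}2\sum_it_i^2+o_{\mathbb P}(1).$$

**(AM)** (Asymptotic minimax theorem; Le Cam, 1986, Chapter 7.) Suppose that a sequence of experiments converges, on each finite set of parameters, to a dominated experiment. Let the decision space be a compact interval and the loss be bounded and lower semicontinuous. Then, for any sequence of decision rules, the supremum over finite parameter sets of the lower limit of the maximal risk is at least the minimax risk of the limit experiment.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The total variation distance is at most $H$, and $H^2$ is subadditive over products. Adding a function $G$ with $G(0)=0$ to the drift in (3.1) changes the law of $X$ by at most $\frac12(\int_0^TG'^2)^{1/2}$ in total variation.

For $\psi\in\mathcal S$ and a law $G$ with finite variance, Taylor's formula gives
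$$\int\psi(y+x)\,G(dy)=\int\psi\,dG+x\int\psi'\,dG+x^2\,\Gamma_G\psi(x), \tag{4.1}$$
where $\Gamma_G\psi(x):=\int_0^1(1-v)\int\psi''(y+vx)\,G(dy)\,dv$. Hence $\psi\in\mathcal A(G)$ if and only if $\int\psi\,dG=\int\psi'\,dG=0$ and $\Gamma_G\psi\ge1$. We write $\Gamma=\Gamma_F$ and abbreviate $\mathbb E[g(\varepsilon)]$ to $\mathbb E[g]$.

**Lemma 4.1.** *The family $(F_t)$ has score $s\in L^2(F)$ if and only if*
$$\mathbb E[s(\varepsilon)e^{iu\varepsilon}]=\Psi(u)\phi(u)\qquad\text{for all }u\in\mathbb R. \tag{4.2}$$
*In this case $H(F_t,F)\le t\|s\|/2$ for all $t\ge0$.*

*Proof of Lemma 4.1.* If $s$ is a score, differentiating $\int e^{iuy}F_t(dy)=\phi(u)e^{t\Psi(u)}$ at $t=0$ gives (4.2).

Conversely, assume (4.2). We first use the familiar principle that convolution does not increase Fisher information. Since $\phi(e^{t\Psi}-1)=\int_0^t\Psi\phi\,e^{v\Psi}dv$, uniqueness of Fourier transforms gives, for every Borel set $A$,
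$$F_t(A)-F(A)=\int_0^t\mathbb E[s(\varepsilon)\mathbf 1_A(\varepsilon+\xi_v)]\,dv.$$
Let $(A_j)$ be a finite Borel partition of $\mathbb R$, and put $p_j(v)=F_v(A_j)$. By the Cauchy–Schwarz inequality, for almost every $v$,
$$p_j'(v)^2\le p_j(v)\,\mathbb E[s^2(\varepsilon)\mathbf 1_{A_j}(\varepsilon+\xi_v)].$$
For $a>0$, the curve $v\mapsto(\sqrt{p_j(v)+a})_j$ therefore has Euclidean speed at most $\|s\|/2$. Letting $a\to0$ and taking the supremum over partitions yields $H(F_t,F)\le t\|s\|/2$.

Now let $t_j\downarrow0$, and let $f_j$ and $f$ be densities of $F_{t_j}$ and $F$ with respect to a common measure. Put $g_j=2(\sqrt{f_j}-\sqrt f)/t_j$, so that $\int g_j^2\le\|s\|^2$. We have
$$\int e^{iuy}g_j\sqrt f=\frac1{t_j}\int e^{iuy}(f_j-f)-\frac1{t_j}\int e^{iuy}(\sqrt{f_j}-\sqrt f)^2\longrightarrow\Psi(u)\phi(u)=\int e^{iuy}sf.$$
The functions $e^{iuy}$ span a dense subspace of $L^2(F)$, so $\int s\,g_j\sqrt f\to\|s\|^2$. Consequently
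$$\int(g_j-s\sqrt f)^2\le2\|s\|^2-2\int s\,g_j\sqrt f\longrightarrow0.\qquad\square$$

By Kolmogorov's formula, the exponents of Lévy processes with $\operatorname{Var}(\xi_1)=1$ are the functions
$$\Psi(u)=i\beta u+\int\frac{e^{iux}-1-iux}{x^2}\,\kappa(dx), \tag{4.3}$$
where $\beta\in\mathbb R$, $\kappa$ is a probability measure on $\mathbb R$, and the integrand equals $-u^2/2$ at $x=0$.

**Lemma 4.2.** *(i) If (4.2) holds with $s\in L^2(F)$ and $\Psi$ as in (4.3), then*
$$\mathbb E[s\psi]=\beta\,\mathbb E[\psi']+\int\Gamma\psi\,d\kappa\qquad\text{for all }\psi\in\mathcal S. \tag{4.4}$$
*In particular $V>0$ and $\|s\|^2\ge1/V$, with equality only if $s=\psi^*/V$.*

*(ii) If $V>0$, there is an exponent (4.3) for which (4.2) holds with $s=\psi^*/V$.*

*Proof of Lemma 4.2.* (i) For $\psi(y)=e^{iuy}$, identity (4.4) is (4.2). By Fourier inversion it holds for $\psi\in C_c^\infty$. Any $\psi\in\mathcal S$ can be cut off and mollified to give $\psi_j\in C_c^\infty$ such that
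$$\psi_j^{(l)}\to\psi^{(l)}\ \text{pointwise},\qquad|\psi_j^{(l)}(y)|\le c(1+|y|)^{2-l},\qquad l=0,1,2. \tag{4.5}$$
Since $\mathbb E[\varepsilon^4]<\infty$, dominated convergence gives (4.4). Thus $\mathbb E[s\psi]\ge1$ on $\mathcal A(F)$, and
$$1\le\mathbb E[s\psi^*]\le\|s\|\sqrt V.$$
The last assertion is the equality case of the Cauchy–Schwarz inequality.

(ii) Let $\mathcal S^c$ be the space of sums of a polynomial of degree at most 2 and a compactly supported element of $\mathcal S$. Let $\mathcal S^0=\{\psi\in\mathcal S^c:\mathbb E[\psi]=\mathbb E[\psi']=0\}$. For $\psi\in\mathcal S^c$, the function $\Gamma\psi$ extends continuously to the compact space $\mathbb R\cup\{\infty\}$. Its value at $\infty$ is the coefficient of $y^2$ in the polynomial.

If $\psi\in\mathcal S^0$ and $\min\Gamma\psi=c>1$, then $\psi/c\in\mathcal A(F)$, so $\|\psi\|>\sqrt V$. Hence, in $C(\mathbb R\cup\{\infty\})$, the convex set $\{\Gamma\psi:\psi\in\mathcal S^0,\ \|\psi\|\le\sqrt V\}$ is disjoint from the open convex set $\{g:\min g>1\}$. By the Hahn–Banach theorem there is a non-zero signed measure $\kappa$ with $\int\Gamma\psi\,d\kappa\le\int g\,d\kappa$ for all such $\psi$ and $g$. Any non-negative function can be added to $g$, so $\kappa\ge0$, and we normalize $\kappa$ to have mass one. Letting $g\downarrow1$ and using homogeneity,
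$$\Big|\int\Gamma\psi\,d\kappa\Big|\le\|\psi\|/\sqrt V\qquad\text{for }\psi\in\mathcal S^0.$$

There is therefore an $s$ in the $L^2(F)$-closure of $\mathcal S^0$ such that $\|s\|^2\le1/V$ and $\int\Gamma\psi\,d\kappa=\mathbb E[s\psi]$ on $\mathcal S^0$. Note that $\mathbb E[s]=0$. For $\psi\in\mathcal S^c$, apply this to $\psi-\mathbb E[\psi]-y\,\mathbb E[\psi']$. We obtain (4.4) on $\mathcal S^c$, with $\beta=\mathbb E[\varepsilon s(\varepsilon)]$ and the integral taken over $\mathbb R\cup\{\infty\}$.

Taking $\psi=y^2$ gives $\mathbb E[\varepsilon^2s(\varepsilon)]=1$. Taking its approximations (4.5), for which $\Gamma\psi_j(\infty)=0$, gives $\mathbb E[\varepsilon^2s(\varepsilon)]=\kappa(\mathbb R)$. Hence $\kappa$ has no mass at infinity. By (4.5) again, (4.4) extends to $\cos(uy)$ and $\sin(uy)$, which is (4.2). Part (i) then gives $s=\psi^*/V$. $\square$

When $V>0$, we denote from now on by $\xi$ the process of Lemma 4.2 (ii). Its increments need not satisfy Assumption B at first, because $\xi$ may wait a long time before jumping. The next lemma corrects this by a small random displacement of the change point.

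**Lemma 4.3.** *Suppose that $V>0$ and fix $a,c>0$. Let $t_1,\dots,t_l\in[0,cC]$ depend on $N$, with $\tau_k:=t_1+\dots+t_k\ge(1+a)Ck$ for all $k\le l$. Then there are a random integer $0\le j\le\min(l,C^{-3/2})$ and random numbers $d_1,\dots,d_l$, independent of the errors, such that*
$$d_1=\dots=d_j=0,\qquad\sum_{i=j+1}^{j+k}d_i^2\ge Ck\quad\text{for }1\le k\le l-j,$$
*and the law of $(d_i+\varepsilon_i)_{i\le l}$ is within $o(1)$ of $\bigotimes_{i\le l}F_{t_i}$ in total variation.*

*Proof of Lemma 4.3.* Put $\pi_i=\xi_{\tau_i}-\xi_{\tau_{i-1}}$, $Q_k=\sum_{i\le k}(\pi_i^2-C)$ and $w=\min(l,\lfloor C^{-3/2}\rfloor)$. Call $j$ *good* if $Q_k\ge Q_j$ for all $j\le k\le l$. We claim that a good $j\le w$ exists with probability tending to one. This is clear if $w=l$, so assume $w<l$.

As $t\downarrow0$, the Fourier transform of $t^{-1}y^2\,\mathbb P(\xi_t\in dy)$ is $-(\Psi''+t\Psi'^2)e^{t\Psi}\to-\Psi''$. Hence this measure converges weakly to $\kappa$. Choose $a'>0$ with $(1-2a')(1+a)>1$. For a large fixed $b$ and all small $t$,
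$$\mathbb E[\xi_t^2\wedge b]\ge(1-a')t,\qquad\operatorname{Var}(\xi_t^2\wedge b)\le b\,\mathbb E[\xi_t^2]\le2bt.$$
Apply (HR) with $b_k=\tau_k$, noting that $\tau_w\ge Cw\to\infty$. With probability tending to one,
$$\sum_{i\le k}\pi_i^2\ge(1-2a')\tau_k>Ck\qquad\text{for all }w\le k\le l.$$
Since $Q_0=0$, a minimizer of $Q$ is then smaller than $w$, and it is good. This proves the claim.

Let $j$ be the *largest* good index not exceeding $w$, and put $d_i=\pi_i\mathbf 1_{i>j}$. If there is no such index, put $j=0$ and $d_i=\sqrt C$. The required constraints hold in both cases.

The event that the largest good index not exceeding $w$ equals $j_0$ depends only on $(\pi_i)_{i>j_0}$. Given this event, the laws of $(d_i+\varepsilon_i)$ and $(\pi_i+\varepsilon_i)$ differ only in an independent factor, which is $F^{\otimes j_0}$ for the first and $\bigotimes_{i\le j_0}F_{t_i}$ for the second. By Lemma 4.1, their distance is at most $\sqrt w\,cC\|s\|/2\to0$. $\square$

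**Lemma 4.4.** *Under Assumptions A and C, there are numbers $\eta=\eta_N\to0$ and events $\Omega_N$, depending only on $\varepsilon_1,\dots,\varepsilon_m$, with $\mathbb P(\Omega_N)\to1$ and the following property. On $\Omega_N$ we have $|\hat V-V|\le\eta$ and, for all $(\theta,n,\delta)$ and $i>m$,*
$$\hat\psi(e_i)=\mu_i+\psi^*(\varepsilon_i)+\rho_i. \tag{4.6}$$
*Conditionally on $\varepsilon_1,\dots,\varepsilon_m$, the $\mu_i$ are constants, the $\rho_i$ are independent and centered, and*
$$\mu_i\ge(1-\eta)d_i^2-\eta C,\qquad\mu_i\le\eta C\ \text{ if }d_i=0,\qquad\operatorname{Var}(\rho_i)\le\eta\Big(1+\frac{d_i^2}C\Big). \tag{4.7}$$

*Proof of Lemma 4.4.* Since $m^{-1/4}\le C+\gamma_N/C\to0$, we have $K\to\infty$ and
$$K^j\big(C+\gamma_N/C+m^{-1/8}\big)\to0\qquad\text{for every }j. \tag{4.8}$$
Put $q_i=Z_i'(\theta-\hat\theta)$, so that $e_i=\varepsilon_i+d_i+q_i$. The $q_i$ and $\hat F$ depend only on $\varepsilon_1,\dots,\varepsilon_m$. We have $\mathbb E\sum_{i\le m}q_i^2=p\sigma^2$ and, by the Cauchy–Schwarz inequality,
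$$\bar q^2:=\max_{i\le N}q_i^2\le\gamma_N\sum_{i\le m}q_i^2=\mathcal O_{\mathbb P}(\gamma_N).$$

*Step 1: comparison of $\hat F$ and $F$.* Let $G_m$ be the empirical law of $\varepsilon_1,\dots,\varepsilon_m$, and identify laws with their distribution functions. With $P(y)=F(y)(1-F(y))\le c(1+|y|)^{-4}$, we have $\mathbb E|G_m(y)-F(y)|\le\min(2P(y),\sqrt{P(y)/m})$. This minimum is at most $2P(y)^{7/8}m^{-1/8}$. Hence
$$\int|G_m-F|\,dy=\mathcal O_{\mathbb P}(m^{-1/2}),\qquad\int(1+|y|)^2|G_m-F|\,dy=\mathcal O_{\mathbb P}(m^{-1/8}). \tag{4.9}$$
As $\frac1m\sum_{i\le m}|q_i|=\mathcal O_{\mathbb P}(m^{-1/2})$, it follows that $\int g\,d(\hat F-F)=\mathcal O_{\mathbb P}(m^{-1/2})$ uniformly over 1-Lipschitz $g$. The same bound holds for $g=y^2$, because $\sum_{i\le m}e_i^2=\sum_{i\le m}(\varepsilon_i^2-q_i^2)$.

Write $\hat\psi=2y^2+g$. Then $\int|g''|\,dy\le4K^2$. The equalities $\int\hat\psi'\,d\hat F=\int\hat\psi\,d\hat F=0$ show that $\sup|g'|$ and $g(0)$ are $\mathcal O_{\mathbb P}(K^2)$. Put $M(x)=\int\hat\psi(y+x)F(dy)$. Since $\hat\psi'$ and $\hat\psi''$ are $K$-Lipschitz,
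$$\omega:=|M(0)|+|M'(0)|+\sup_x|\Gamma\hat\psi(x)-\Gamma_{\hat F}\hat\psi(x)|=\mathcal O_{\mathbb P}(K^2m^{-1/2})=o_{\mathbb P}(C).$$
By (4.1), with probability tending to one,
$$(1-2\omega)x^2-2\omega\le M(x)\le Kx^2+2\omega\qquad\text{for all }x. \tag{4.10}$$

Next, $\hat\psi^2-4y^4$ has derivative bounded by $\mathcal O_{\mathbb P}(K^4)(1+|y|)^2$. By (4.8), (4.9) and the law of large numbers for $\varepsilon_i^4$, we get $\int\hat\psi^2\,d(G_m-F)=o_{\mathbb P}(1)$. By the triangle inequality, the norms of $\hat\psi$ in $L^2(\hat F)$ and $L^2(G_m)$ differ by $\mathcal O_{\mathbb P}(K^2\bar q)$. Thus
$$\|\hat\psi\|=\hat V^{1/2}+o_{\mathbb P}(1). \tag{4.11}$$

*Step 2: $\hat V\le V+o_{\mathbb P}(1)$.* Given $a>0$, take $\psi\in\mathcal A(F)$ and $c\in(1,2)$ with $c^2\|\psi\|^2<V+a$. Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal 1 on $[-1,1]$. Put $\chi_j=\chi(\cdot/j)$ and
$$\psi_j=c\chi_j\psi+2(1-\chi_j)y^2.$$
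As $j\to\infty$, the quantities $\|\psi_j-c\psi\|$, $\mathbb E[\psi_j]$ and $\mathbb E[\psi_j']$ tend to zero. Replacing $\chi_j(\varepsilon+x)$ by $\chi_j(x)$, at a cost $\mathcal O(|\varepsilon|/j)$, shows that
$$\mathbb E[\psi_j(\varepsilon+x)]\ge cx^2-\mathcal O\big((1+x^2)/j\big).$$
So $\Gamma\psi_j\ge c-o(1)$ uniformly on $|x|\ge1$. The same holds on $|x|\le1$, because the $\psi_j''$ are uniformly bounded and equal $c\psi''$ on $[-j,j]$.

Fix a large $j$ and subtract an affine function from $\psi_j$. This gives a function $\psi_0$, belonging to $\mathcal S_K$ for large $K$, with
$$\mathbb E[\psi_0]=\mathbb E[\psi_0']=0,\qquad\inf\Gamma\psi_0>1,\qquad\|\psi_0\|^2<V+a.$$
By Step 1, a further affine correction with coefficients $o_{\mathbb P}(1)$ makes $\psi_0$ feasible in (2.3) with probability tending to one. Hence $\hat V\le V+a+o_{\mathbb P}(1)$.

*Step 3: conclusion.* When $\omega<1$, the function $\bar\psi=(\hat\psi-M(0)-M'(0)y)/(1-\omega)$ belongs to $\mathcal A(F)$. Also $\|\bar\psi-\hat\psi\|=o_{\mathbb P}(1)$. The projection inequality, (4.11) and Step 2 give
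$$\|\bar\psi-\psi^*\|^2\le\|\bar\psi\|^2-V\le o_{\mathbb P}(1).$$
Therefore $\|\hat\psi-\psi^*\|\to0$ and $\hat V\to V$ in probability.

Put $\mu_i=M(d_i+q_i)$ and define $\rho_i$ by (4.6). The bounds on $\mu_i$ follow from (4.10), from $(d+q)^2\ge(1-1/K)d^2-Kq^2$, and from $K\bar q^2=o_{\mathbb P}(C)$. Finally, $y\mapsto\hat\psi(y+x)-\hat\psi(y)$ is $K|x|$-Lipschitz, so
$$\operatorname{Var}(\rho_i)\le2\|\hat\psi-\psi^*\|^2+2\sigma^2K^2(d_i+q_i)^2.$$
By (4.8), all the stated bounds hold with probability tending to one if $\eta\to0$ slowly enough. $\square$

**Lemma 4.5.** *For $x,T>0$ and $c>1$, we have $R_T(x/c)\le R(x)+(\sqrt c-1)\sqrt T$.*

*Proof of Lemma 4.5.* If $X$ follows (3.1), then $\sqrt c\,X(u/c)$, $0\le u\le cT$, is a Brownian motion plus $\tilde D(u-c\nu)$, where $\tilde D(u)=\sqrt c\,D(u/c)\ge u/\sqrt c$. Adding $(1-c^{-1/2})u_+$ to $\tilde D$ gives an element of $\mathcal D$, and changes the law by at most $(\sqrt c-1)\sqrt T$. It remains to estimate $c\nu$ by a nearly minimax rule for $R_{cT}(x)$ and to divide by $c$. $\square$

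In the proofs of upper bounds, we fix for each $N$ an arbitrary parameter and an arbitrary value of $(\varepsilon_1,\dots,\varepsilon_m)$ in $\Omega_N$, and we argue conditionally. Asymptotic bounds obtained in this way hold for the maximal risk.

*Proof of Theorem 3.1.*

**Part 2.** The argument also allows $r$ to be replaced by a sequence converging to $r$. Put $\ell=2r/C^2$. Suppose that
$$\widehat{Cr}(j)>\widehat{Cr}(n)\qquad\text{for all }j\in\{m,\dots,N\}\text{ with }|j-n|\ge\ell. \tag{4.12}$$
Then the set in (2.4) contains $n$ and contains no $t\ge n+\ell$. Hence $|\hat n_r-n|\le r/C^2$.

Fix a small $a>0$. Apply (HR) to the $\rho_{n+k}$, with $b_k=Ck+\Delta_k$ and $c=\eta/C$. Outside an event of probability at most $2\eta/(a^2C^2\ell)\to0$, their partial sums are bounded by $ab_k$ for all $k\ge\ell$. Since $\ell\ge k_0$ for large $N$, (4.7) and Assumption B then give
$$\widehat{Cr}(n+k)-\widehat{Cr}(n)\ge\Big(\frac12-2\eta-2a\Big)Ck+\sum_{i=n+1}^{n+k}\psi^*(\varepsilon_i).$$
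In the same way, with $b_k=Ck$,
$$\widehat{Cr}(n-k)-\widehat{Cr}(n)\ge\Big(\frac12-2\eta-2a\Big)Ck-\sum_{i=n-k+1}^{n}\psi^*(\varepsilon_i).$$

Let $S_k$ be a random walk with centered i.i.d. steps of variance $V$. Apply Donsker's theorem on $[\ell,A\ell]$ and (HR) beyond $A\ell$, and let $A\to\infty$. This shows that $\sqrt\ell\sup_{k\ge\ell}S_k/k$ converges in law to $\sqrt V\sup_{u\ge1}W(u)/u$. By time inversion and reflection, the limit has the law of $\sqrt V|W(1)|$. Since $C\sqrt\ell=\sqrt{2r}$, the probability that (4.12) fails has upper limit at most $4\bar\Phi\big((\frac12-2a)\sqrt{2r/V}\big)$. Let $a\to0$.

**Part 1, lower bound.** Take $\theta=0$ and fix $T$. Put $L=V/C^2$ and $N_1=m+\lfloor TL\rfloor$. Since $L=o(m)$, we have $N_1\le N$ for large $N$. For $\vartheta=(\nu,D)\in[0,T]\times\mathcal D$ and $a>0$, put $n_0=m+\lfloor\nu L\rfloor$ and
$$t_i=(1+a)\,CL\Big[D\Big(\frac{i-n_0}L\Big)-D\Big(\frac{i-1-n_0}L\Big)\Big],\qquad i\le N_1.$$
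Let $Q_{N,\vartheta}$ be the law under which the $Y_i$ are independent, with law $F_{t_i}$ for $i\le N_1$ and with the law of $\sqrt C+\varepsilon$ for $i>N_1$.

Apply Lemma 4.3 to the indices $n_0<i\le N_1$, and set $d_i=\sqrt C$ for $i>N_1$. This gives a prior on $\mathcal P_N$, valid even for $k_0=1$, under which $0\le n-n_0\le C^{-3/2}=o(L)$. The corresponding law of the data is within $o(1)$ of $Q_{N,\vartheta}$. By a diagonal argument, this remains true for some sequence $a=a_N(\vartheta)\to0$, which we use from now on.

For two parameters $\vartheta$ and $\tilde\vartheta$, the identity $\|s\|^2=1/V$ and Riemann summation give
$$\|s\|^2\sum_it_i\tilde t_i\longrightarrow\int_0^TD'(u-\nu)\,\tilde D'(u-\tilde\nu)\,du.$$
Take as reference the law with all $t_i=0$. By (LAN) and Lindeberg's theorem, any finite collection of log-likelihood ratios converges jointly to the variables
$$\int_0^TD'(u-\nu)\,dW(u)-\frac12\int_0^TD'(u-\nu)^2\,du.$$
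These are the log-likelihood ratios of (3.1) with respect to Wiener measure. So the experiments $(Q_{N,\vartheta})$ converge to (3.1).

Let $\tilde n$ be any estimator, with maximal risk $\mathcal R_N$ in (3.2). Let $\tilde\nu$ be the point of $[0,T]$ nearest to $(\tilde n-m)/L$. For every $c>1$ and every $\vartheta$,
$$Q_{N,\vartheta}(|\tilde\nu-\nu|>cx)\le\mathcal R_N+o(1).$$
By (AM), $\liminf\mathcal R_N\ge R_T(cx)$ for all $T$. By Lemma 4.5,
$$\liminf\mathcal R_N\ge R(cx)\ge R_T(x)-(\sqrt c-1)\sqrt T.$$
Let $c\downarrow1$ and take the supremum over $T$.

**Part 1, upper bound.** We use $\hat n_r$ to find a window containing $n$, and turn the data in this window into an approximate observation of (3.1).

Fix $a\in(0,1)$. Choose successively, without reference to $F$:

- $A$ with $4\bar\Phi(\sqrt{A/2})\le a$, and an integer $T\ge2(A+1)/a$;
- $h<\min(a^2,x/2)$ such that $J=T/h$ is an integer and $R_T(x-2h)\le R(x)+a$, which is possible by Lemma 4.5;
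- a rule $\hat\nu$ for (3.1) whose maximal risk at radius $x-2h$ is at most $R(x)+2a$;
- $v>0$ such that $\mathcal N(0,h+v)^{\otimes J}$ and $\mathcal N(0,h)^{\otimes J}$ are within $a$ in total variation.

*Construction.* Put $L=\hat V/C^2$ and $b=\lceil hL\rceil$. Let $U_i=\hat\psi(e_i)$ for $m<i\le N$. Extend this sequence to $\mathbb Z$ by independent simulated variables, with law $\mathcal N(0,\hat V)$ for $i\le m$ and $\mathcal N(C,\hat V)$ for $i>N$. With the convention $d_i^2=C$ for $i>N$, we have $\Delta_k\ge C(k-k_0)$ for all $k$.

Cut $\mathbb Z$ into blocks of length $b$. Group these into windows of $J$ consecutive blocks, using a uniformly random offset among the $J$ possible ones. Let $(w,w+Jb]$ be the window containing $\hat n_{A\hat V}$, and put
$$S_j=\frac C{\hat V}\sum_{i=w+(j-1)b+1}^{w+jb}U_i,\qquad1\le j\le J.$$
Draw $B$ uniformly on $[J/a,2J/a]$ and independent standard normal variables $\zeta_j$. Put
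$$\tilde S_j=\begin{cases}S_j+\sqrt v\,\zeta_j&\text{if }S_j\le B,\\ B+\sqrt{h+v}\,\zeta_j&\text{if }S_j>B.\end{cases}$$
Let $\tilde X$ be the path on $[0,T]$ that starts from 0, has increment $\tilde S_j$ on $[(j-1)h,jh]$, and is interpolated by independent Brownian bridges. The estimator is $\tilde n=w+\hat\nu(\tilde X)\,b/h$. It is defined arbitrarily if $\hat V=0$.

*Analysis.* By part 2, $|\hat n_{A\hat V}-n|\le AL$ with probability at least $1-a-o(1)$. With probability at least $1-2(A+1)/T\ge1-a$, the block of $n$ has at least $A/h$ blocks of its window on each side. At a cost $2a+o(1)$, we may therefore analyze the rule applied to the window containing $n$, for a fixed offset. This window is deterministic.

Define $j_0$ by $w+j_0b<n\le w+(j_0+1)b$, and put $\nu=j_0h$. Passing to a subsequence, we may assume that $j_0$ is constant and that $\mathbb E[S_j]\to\lambda_j$ in the extended real line. By (4.7) and $k_0C^2\to0$,
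$$\lambda_j\in[0,\infty],\qquad\lambda_j=0\ \text{ for }j\le j_0,\qquad\sum_{j=j_0+1}^{j_0+l}\lambda_j\ge(l-1)h\ \text{ for }1\le l\le J-j_0. \tag{4.13}$$
Again by (4.7), the contribution of the $\rho_i$ to $S_j$ has variance $o(1+|\mathbb E[S_j]|)$. The $S_j$ are independent. By the central limit theorem, $S_j$ converges in law to $\mathcal N(\lambda_j,h)$ if $\lambda_j<\infty$, and it tends to $+\infty$ in probability otherwise.

Given $B$, the conditional law of $\tilde S_j$ given $S_j=z$ is continuous in total variation at each $z\in(-\infty,\infty]$ other than $B$. By Skorokhod's representation, the law of $\tilde S_j$ thus converges in total variation. Its limit is within $\bar\Phi(|\lambda_j-B|/\sqrt h)$ of $\mathcal N(\lambda_j\wedge B,h+v)$, and the average of this bound over $B$ is at most $a/J$. At a further cost $2a+o(1)$, we may therefore suppose that, given $B$, the $\tilde S_j$ are independent with laws $\mathcal N(\lambda_j\wedge B,h)$.

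Then $\tilde X=W+G$, where $G$ is piecewise linear, non-decreasing and zero on $[0,\nu]$. Since $B\ge T$, (4.13) gives $G(u)\ge u-\nu-h$. Adding $\min((u-\nu)_+,h)$ to $G$ produces a drift of the form (3.1), at a cost at most $\sqrt h\le a$. Altogether,
$$|\hat\nu(\tilde X)-\nu|\le x-2h$$
and the window is the correct one, except with probability $R(x)+7a+o(1)$. In that case $|\tilde n-n|\le(x-h)b/h$, which is at most $xV/C^2$ for large $N$. As $a$ is arbitrary, part 1 follows.

**Part 3.** The upper bound follows from parts 1 and 2 with $r=xV$, applied to any $F$ with $V>0$. The Gaussian law is one, by Lemma 4.2 (i) with $\xi$ a Brownian motion. For the lower bound, take $T>2x$, $D(u)=u_+$ and $\nu\in\{0,T\}$. An estimator within $x$ of $\nu$ distinguishes these two values. The minimax error of this Gaussian testing problem is $\bar\Phi(\sqrt T/2)$. Let $T\downarrow2x$. $\square$

*Proof of Theorem 3.2.* Put $E=\Delta_k/\sqrt k$. By Lemma 4.4,
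$$\frac1{\sqrt k}\sum_{i>N-k}\hat\psi(e_i)=\frac1{\sqrt k}\sum_{i>N-k}\psi^*(\varepsilon_i)+\lambda+\rho,$$
where $\lambda\ge(1-\eta)E-\eta$, $|\lambda|\le\eta$ if $E=0$, and $\rho$ is centered with variance at most $\eta(1+E)$. The first term converges in law to $\mathcal N(0,V)$. Under the null hypothesis, $\lambda+\rho=o_{\mathbb P}(1)$. By Chebyshev's inequality, $\lambda+\rho\ge x-o_{\mathbb P}(1)$ uniformly over $E\ge x$. This proves the claims on the level and the lower bounds on the power of the two tests.

For the upper bound on the power, let $V>0$. Apply Lemma 4.3 with $xC$ in place of $C$, with $l=k$ and with $t_i=(1+a)xC$. Its proof shows that i.i.d. departures distributed as $\xi_{t_1}$ satisfy $\Delta_k\ge xCk=x\sqrt k$ with probability tending to one. So the minimal power of any test is at most its power against $F_{t_1}^{\otimes k}$, plus $o(1)$. We have $kt_1^2\|s\|^2=(1+a)^2x^2/V$. By (LAN) and the Neyman–Pearson lemma, this power has upper limit at most $\Phi((1+a)x/\sqrt V-z_\alpha)$. Let $a\to0$. $\square$

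*Proof of Theorem 3.3.* By Lemma 4.1 and Lemma 4.2 (i), $I(F,\xi)\ge1/V$ for every $\xi$ with unit variance, including when $V=0$. If $V>0$, equality forces $s=\psi^*/V$, and it is attained by Lemma 4.2 (ii) and Lemma 4.1. $\square$

*Proof of Corollary 1.* For the least squares choice, $M(x)=x^2+\mathcal O_{\mathbb P}(m^{-1/2})$ and $\hat V\to V_0$ in probability. The last step of the proof of Lemma 4.4 gives (4.6) and (4.7), with $y^2-\sigma^2$ and $V_0$ in place of $\psi^*$ and $V$. All the performance guarantees above thus hold with $V_0$. If $\Delta_k=x\sqrt k$, then $\sum_{i>N-k}\mu_i=x\sqrt k+o_{\mathbb P}(\sqrt k)$, because $\bar q^2=o_{\mathbb P}(C)$. This gives the stated minimal power, and hence the equivalence of (a) and (b).

If $V=V_0$, then $\psi^*=y^2-\sigma^2$ by uniqueness, and Lemma 4.2 (ii) gives (c) with $\Lambda=V_0\Psi$. Conversely, (c) implies that, near zero,
$$\Lambda(u)=i\,\mathbb E[\varepsilon^3]\,u-V_0u^2/2+o(u^2).$$
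So $\Lambda/V_0$ is the exponent of a Lévy process with unit variance, and (4.2) holds with $s=(y^2-\sigma^2)/V_0$. Lemma 4.2 (i) gives $V\ge V_0$.

Condition (c) is invariant under changes of scale, so we choose a convenient scale in each example. Recall that $c(\chi-1)$ is a compound Poisson exponent whenever $c>0$ and $\chi$ is a characteristic function.

- *Gaussian law.* Here $\Lambda(u)=-\sigma^4u^2$.

- *Hyperbolic secant law.* With $\phi(u)=1/\cosh u$, we get $\Lambda=2(\phi^2-1)$.

- *Logistic law.* With $\phi(u)=u/\sinh u$, we have $\sigma^2=1/3$ and $-\phi''/\phi=-1+2\coth(u)/u-2/\sinh^2u$. The expansion $\coth u=1/u+\sum_{j\ge1}2u/(u^2+j^2\pi^2)$ and its derivative give $\Lambda=\frac43(\chi-1)$, where
$$\chi(u)=\sum_{j\ge1}\frac6{j^2\pi^2}\Big(1+\frac{u^2}{j^2\pi^2}\Big)^{-2}.$$
This is a mixture of characteristic functions.

- *Student law.* For the density proportional to $(1+y^2)^{-\lambda-1/2}$, $\lambda>2$, we have $\sigma^2=1/(2\lambda-2)$. The function $\phi(u)$ is proportional to $|u|^\lambda\mathsf K_\lambda(|u|)$, where $\mathsf K_\lambda$ is the modified Bessel function. For $u>0$,
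$$\phi''=\phi+(2\lambda-1)\phi'/u,\qquad\phi'/\phi=-\mathsf K_{\lambda-1}/\mathsf K_\lambda.$$
Therefore
$$\Lambda=\frac{2\lambda-1}{2\lambda-2}(\chi-1),\qquad\chi(u)=(2\lambda-2)\frac{\mathsf K_{\lambda-1}(|u|)}{|u|\,\mathsf K_\lambda(|u|)},\qquad\chi(0)=1.$$
By Grosswald (1976) and Ismail (1977), the function $z\mapsto\mathsf K_{\lambda-1}(\sqrt z)/(\sqrt z\,\mathsf K_\lambda(\sqrt z))$ is completely monotone on $(0,\infty)$ for every $\lambda>0$. By Bernstein's theorem, $\chi$ is the characteristic function of a Gaussian scale mixture.

- *Laplace law.* With $\phi(u)=(1+u^2)^{-1}$, the function $-\phi''/\phi=(2-6u^2)/(1+u^2)^2$ is the Fourier transform of $(2|y|-1)e^{-|y|}$. Under (c), $-\Lambda''$ would be the Fourier transform of $y^2(2|y|-1)e^{-|y|}$. This function changes sign, which contradicts (4.3).

- *Density $f$ proportional to $(1-y^2)^a$.* Suppose that (4.2) and (4.3) hold. In (4.4), take $\psi\ge0$ vanishing exactly on $[-1,1]$. Then $\int\Gamma\psi\,d\kappa=0$, while $\Gamma\psi(0)=0$ and $\Gamma\psi(x)>0$ for $x\ne0$. So $\kappa$ is the unit mass at zero, and (4.2) becomes $sf=\frac12f''-\beta f'$ in the sense of distributions on $\mathbb R$. Since $sf$ is integrable, $f$ is $C^1$, so $a>1$. With $z=1-y^2$,
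$$s=2a(a-1)z^{-2}-a(2a-1)z^{-1}+2a\beta yz^{-1}.$$
This belongs to $L^2(F)$ exactly when $a>3$, and then it does solve (4.2). By parity, its norm is smallest at $\beta=0$. Using $\int z^{-l}dF=\prod_{j=0}^{l-1}\frac{a-j+1/2}{a-j}$ for $l\le4$, we find
$$\|s\|^2=\frac{a(4a^2-1)(2a^2-3a+3)}{4(a-1)(a-2)(a-3)}.$$
Theorem 3.3 gives item 3. $\square$

## References

[1] Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica*, 66, 47–78.

[2] Bardet, J.-M. (2025). A criterion for estimating the largest linear homoscedastic zone in Gaussian data. *Journal of Statistical Planning and Inference*, 235, 106223.

[3] Bardet, J.-M. and Maksaei, N. (2026). Convergence rate of a new non-parametric change-point estimator within a linear model. *Preprint hal-05550979*.

[4] Chow, G. (1960). Tests of equality between sets of coefficients in two linear regressions. *Econometrica*, 28, 591–605.

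[5] Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, 19, 633–667.

[6] Ermakov, M.S. (1990). Minimax detection of a signal in Gaussian white noise. *Theory of Probability and its Applications*, 35, 667–679.

[7] Grosswald, E. (1976). The Student t-distribution of any degree of freedom is infinitely divisible. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 36, 103–109.

[8] Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.*, 6, 281–283.

[9] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[10] Ismail, M.E.H. (1977). Bessel functions and the infinite divisibility of the Student t-distribution. *The Annals of Probability*, 5, 582–585.

[11] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *The Annals of Statistics*, 37, 2278–2300.

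[12] Kley, T., Liu, Y.P., Cao, H. and Wu, W.B. (2024). Change point analysis with irregular signals. *arXiv:2409.08863*.

[13] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[14] Marteau, C. and Sapatinas, T. (2016). Minimax signal detection under weak noise assumptions. *arXiv:1611.09008*.

[15] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*.

[16] Poor, H.V. and Thomas, J.B. (1978). Locally optimum detection of discrete-time stochastic signals in non-Gaussian noise. *Journal of the Acoustical Society of America*, 63, 75–80.

[17] Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *The Annals of Statistics*, 18, 1829–1839.

[18] van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

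[19] Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics*, 51, 1586–1610.
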